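# Regular and Fair Combinatorial Bandits at Constant Extra Capacity: Closing the Windows Scheduling Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial bandit that pulls $m$ of $N$ arms per round must often serve every arm regularly and fairly. We ask how much capacity this takes when the guarantee is exact: arm $n$ must be pulled at least $c_n$ times in every $d_n$ consecutive rounds. Counting pulls shows that $m\ge\rho\triangleq\sum_n c_n/d_n$ is necessary. The case $c_n=1$ is the windows scheduling problem, whose best known upper bound has been $\rho+O(\log\rho)$ since the work of Bar-Noy and Ladner in 2003. We prove that $\lceil\rho\rceil+15$ arms per round always suffice. When all $c_n/d_n\le1/2$, which covers windows scheduling, we show that a polynomial-time algorithm comes within one arm of the true optimum. This is best possible unless P = NP. For $c_n=1$, a constant overhead suffices even if every arm must be pulled exactly periodically on a fixed channel. This yields a learning algorithm that uses $m+O(1)$ arms per round, never misses a deadline, and has regret of order $\sqrt{NmT\log T}$ against every $m$-arm policy that meets the deadlines. Finally, we show that a second level of capacity constraints can force a polynomial overhead.

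**Index Terms:** Combinatorial multi-armed bandit, fairness, service regularity, windows scheduling, pinwheel scheduling.

## I. Introduction

In a combinatorial multi-armed bandit (CMAB), a learner pulls several arms in each round and observes their random rewards. In wireless applications the arms are users or sensors, and the number of simultaneous pulls is the number of channels. Total reward is then only one of the goals. Each arm also needs its share of the service (fairness), and needs it without long interruptions (regularity).

Wu and Li [1] pursued the three goals with a maximum-weight rule built from virtual queues, age counters and upper confidence bounds (UCBs). Their bounds trade regret against regularity. They closed by asking what the optimal tradeoff is and what can be achieved at low complexity.

Beneath both questions lies one that remains hard when the rewards are known: *which guarantees can $m$ channels support, and can a supporting schedule be found efficiently?* Linear programs and virtual queues see only long-run rates, and rates do not settle the matter. For example, three arms that must be pulled at least once in every $2$, $3$ and $6$ rounds have total rate $1$, yet they need two channels. Bar-Noy and Ladner [2] showed that deadlines of total rate $\rho$ can be met with $\rho+O(\log\rho)$ channels. It was left open whether the overhead must grow with $\rho$ (see also [3]), and we know of no later improvement.

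In this paper, we close this gap and determine how well the optimum can be approximated. Our contributions are as follows.

- We show that sliding-window requirements of total rate $\rho$ can always be met with $\lceil\rho\rceil+15$ channels (cf. Proposition 1).
- We give a polynomial-time algorithm that exceeds the optimal number of channels by at most one, provided that no arm asks for more than half of the rounds (cf. Proposition 2).
- We show that deadlines can be met with constant overhead, no jitter and no channel changes (cf. Proposition 3).
- We design a learning algorithm with constant overhead, square-root regret and no missed deadline (cf. Proposition 4).
- We prove that the constant overhead does not extend to nested capacity constraints (cf. Proposition 5).

*Note on Notation:* We write $\Delta f(t)\triangleq f(t+1)-f(t)$ and $\{y\}\triangleq y-\lfloor y\rfloor$. The mean of a periodic sequence is its average over one period. A schedule is computed in polynomial time if both the preprocessing and the work per round are polynomial in the input length.

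## II. Related Work

### A. Bandits with Fairness and Regularity Constraints

Long-run fairness has been enforced with virtual queues [4], [5], and cumulative fairness at all times was studied in [6]. Service regularity is usually measured by the time since the last service [7] or by the age of information [8]. Learning with age-based weights appears in [1], [9], and learning under hard peak-age constraints in [10]. Our concern is the least capacity at which hard guarantees are possible.

### B. Pinwheel and Windows Scheduling

Meeting deadlines on one channel is the pinwheel problem [11]. Kawamura [12] proved that total rate $5/6$ is always schedulable. Gąsieniec et al. [13] showed that the threshold tends to $1$ when all deadlines are long. Following conditional hardness results [14], Kleinberg and Mishra [15] proved the problem NP-hard and gave an approximation scheme that stretches the deadlines.

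On many channels, the bound $\rho+O(\log\rho)$ is due to [2]. The relaxation to bin packing with unit fractions has additive gap at most one, but such packings need not be schedulable [3]. General $(c,d)$ requirements are the generalized pinwheel constraints of Baruah and Lin [16]. Proportionate fairness [17] meets them when $\sum_n(c_n+1)/d_n\le m$, which can cost a factor of two.

We borrow several tools:

- flow rounding and the slack of one pull per window, from [16], [17];
- nested round robin and the lowering of leftover windows, from [2];
- the geometric grid of periods, from [13];
- the split into small, medium and large windows, as in [15], [18];
- UCB weights and count-doubling epochs, from [19], [20].

## III. System Model

There are $N$ arms, and at most $m$ of them are pulled in each round $t=0,1,\ldots$. We also say that there are $m$ *channels*. Let $S_n(t)\in\{0,1\}$ indicate a pull of arm $n$. A pull yields an independent Bernoulli reward with unknown mean $\mu_n$.

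Arm $n$ has an integer *requirement* $(c_n,d_n)$, with $1\le c_n\le d_n$:
$$\sum_{s=t}^{t+d_n-1}S_n(s)\ge c_n\qquad\text{for every }t\ge0. \tag{1}$$
We call $d_n$ the *window* and $\theta_n\triangleq c_n/d_n$ the *density* of the arm. A requirement with $c_n=1$ is a *deadline*. Let $\rho(\mathcal A)$ be the total density of a set $\mathcal A$ of arms, and let $\rho$ be that of all arms.

Let $m^*$ be the least number of channels with which (1) can be met. Clearly $m^*\ge\lceil\rho\rceil$. An arm with $c_n=d_n$ occupies a channel by itself, so we set such arms aside and assume $c_n<d_n$. Whenever a feasible schedule exists, a periodic one exists, since the pattern of the last $d_{\max}$ rounds must eventually repeat.

Requirement (1) concerns pulls, because no sure guarantee on random rewards is possible. It does control the time-since-last-reward (TSLR) metric of [1]. The probability that $kd_n$ consecutive rounds give arm $n$ no reward is at most $(1-\mu_n)^{kc_n}$. In particular, its expected TSLR is at most $d_n/\mu_n$ in every round.

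If $\rho\le m$, no $m$-channel policy that satisfies (1) earns more per round, in the long run, than
$$R^*\triangleq\max\Big\{\sum_n\mu_nx_n:\ \theta_n\le x_n\le1,\ \sum_nx_n\le m\Big\}. \tag{2}$$
We define $\mathrm{Reg}(T)\triangleq TR^*-\sum_{t<T}\sum_n\mu_n\mathbb E[S_n(t)]$.

## IV. Algorithm Design and Analysis

We first construct a fractional schedule with a nearly flat load and then round it. Arms with a common window can be combined at no cost.

**Lemma 1.** Arms with a common window $d$ can be replaced by some dedicated channels and at most one arm with window $d$. The total density is unchanged if a dedicated channel counts as $1$.

*Proof:* It suffices to combine two arms $(c_1,d)$ and $(c_2,d)$.

If $c_1+c_2\le d$, use one arm $(c_1+c_2,d)$, which is a dedicated channel in case of equality. Deal out its pulls cyclically, $c_1$ to the first arm and then $c_2$ to the second. Every window contains $c_1+c_2$ consecutive pulls, so both requirements hold.

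Otherwise, use a dedicated channel and one arm $(c_1+c_2-d,d)$. When the new arm is pulled, pull both old arms. In every other round one old arm rests. Deal out the rests cyclically, $d-c_1$ to the first arm and then $d-c_2$ to the second. A window contains at most $(d-c_1)+(d-c_2)$ rests, so arm $i$ rests at most $d-c_i$ times in it. ∎

A *plan* of period $P$ for an arm $(c,d)$ is a function $\Phi:\mathbb Z\to\mathbb R$ such that, for all $t$,

1. $0\le\Delta\Phi(t)\le1$;
2. $\Phi(t+P)-\Phi(t)$ equals a fixed integer;
3. $\lfloor\Phi(t+d)\rfloor-\lceil\Phi(t)\rceil\ge c$.

Property 3 holds whenever
$$\Phi(t+d)-\Phi(t)\ge c+1. \tag{3}$$
Hence $\Phi(t)=t\lceil P(c+1)/d\rceil/P$ is a plan, which we call the *linear plan*. Its slope exceeds $c/d$ by at most $1/d+1/P$. The cumulative pull count of a feasible periodic schedule is also a plan.

To form a plan for a set of arms, we may tighten requirements and combine arms as in Lemma 1, and we then give each remaining arm a plan. The *load* in round $t$ is the number of dedicated channels plus $\sum_n\Delta\Phi_n(t)$. Plans for disjoint sets can be superposed, and their loads add.

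**Lemma 2.** A plan of period $P$ whose load never exceeds an integer $m$ yields a schedule on $m$ channels that satisfies (1). The schedule is found in time polynomial in the size of the plan.

*Proof:* Remove the dedicated channels and reduce $m$ accordingly. Build a network with a source and with nodes $t$ and $(n,t)$, for $t$ modulo $P$. It has the following arcs:

- source $\to t$, with capacity $m$;
- $t\to(n,t)$, with capacity $1$;
- $(n,t-1)\to(n,t)$, with capacity $\lceil\{\Phi_n(t)\}\rceil$.

Node $(n,t)$ has demand $\lfloor\Phi_n(t+1)\rfloor-\lfloor\Phi_n(t)\rfloor$. Sending $\Delta\Phi_n(t)$ on the arcs of the second kind and $\{\Phi_n(t)\}$ on those of the third kind is feasible. So there is an integral flow, with values $S_n(t)$ and $F_n(t)$ on these arcs.

The function $Y_n\triangleq\lfloor\Phi_n\rfloor+F_n$ satisfies $\Delta Y_n=S_n$ and $\lfloor\Phi_n\rfloor\le Y_n\le\lceil\Phi_n\rceil$. Property 3 now gives (1). ∎

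Lemma 1 and linear plans give an overhead of $\sum_d1/d$, a constant for every doubling of the window. The next lemma, proved in Appendix A, makes this series converge. Define
$$D(W)\triangleq\sqrt{\tfrac W2\ln(8W^2)},\qquad \delta(W)\triangleq2\sqrt{\frac{6D(W)}W}+\frac5W .$$

**Lemma 3.** Let $W\ge2^{16}$ be a power of two. Any set $\mathcal A$ of arms with windows at least $W$ has a plan with load at most $\rho(\mathcal A)+7\delta(W)$. Its period is a power of two of order $N^2W^2$, and it can be computed in time polynomial in $W$ and the input length.

Most arms follow a randomly shifted staircase. Rounding can hardly move a staircase, so it needs only a small fraction of a pull as slack in each window. The staircases together have a fluctuating load. A few remaining arms receive full slack and cancel the fluctuation.

> **Algorithm 1: Regular and Fair Scheduling**
> 1. Combine arms with equal windows by Lemma 1.
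> 2. Give the arms with windows below $2^{16}$ linear plans of period $2^{32}$.
> 3. Give the other arms the plan of Lemma 3 with $W=2^{16}$.
> 4. Round all plans together by Lemma 2.

**Proposition 1 [Constant Capacity Gap].** For arbitrary requirements,
$$\lceil\rho\rceil\le m^*\le\lceil\rho\rceil+15,$$
and Algorithm 1 attains the upper bound in polynomial time. Moreover, $m^*\le\big\lceil\rho+O\big((\log d_{\min}/d_{\min})^{1/4}\big)\big\rceil$, with an absolute implied constant.

*Proof:* The overhead of Step 2 is at most $\sum_{d=2}^{2^{16}-1}(1/d+2^{-32})<10.67$. The overhead of Step 3 is at most $7\delta(2^{16})<4.01$. So the load is below $\rho+15$, and Lemma 2 applies. For the last claim we may assume $d_{\min}\ge2^{16}$, and we apply Lemma 3 with the largest power of two $W\le d_{\min}$. ∎

Next, we compare with the true optimum.

**Proposition 2 [One Extra Arm].** There is a polynomial-time algorithm that, given requirements with all $\theta_n\le1/2$, outputs an integer $m\le m^*+1$ and a schedule on $m$ channels that satisfies (1).

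*Proof:* If the arms with long windows have enough total density, they can cancel the load fluctuation of the arms with short windows, and the overhead drops to $1/2$. Otherwise, we show that the short windows can be scheduled almost optimally from a fixed finite catalogue of periodic schedules. Appendix B gives the details. ∎

**Remark 1.** Every deadline with $d_n\ge2$ has $\theta_n\le1/2$, so Proposition 2 covers all of windows scheduling. Deciding whether $m^*=1$ is NP-hard [15], so the additive error of one is optimal unless P = NP. The catalogue does not depend on the input, but it comes from a finiteness argument and we have no useful bound on its size. Algorithm 1 is the explicit alternative.

The schedules above may vary the gaps between pulls and move arms between channels. For deadlines, a constant overhead is possible without doing either.

**Proposition 3 [Zero Jitter].** There is an absolute integer constant $C_0$ with the following property. If all $c_n=1$, then one can find in polynomial time a schedule on at most $\rho+C_0$ channels in which each arm $n$ stays on one channel and is pulled exactly every $p_n$ rounds, for some $p_n\le d_n$.

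*Proof:* We bundle the arms of each window according to a small divisor of that window, and pass the leftovers to the next smaller window. This is expensive only for windows with no suitable divisor, and Mertens' theorem bounds the total expense. The arms with the longest windows fill the remaining space. Appendix C gives the details. ∎

These results also determine, up to a constant number of channels, the tradeoff for *average* regularity. Let $Z_n(t)$ be the time since arm $n$ was last pulled, with $Z_n(0)=1$ and a reset to $1$ after each pull. Let $z:(0,1]\to\mathbb R$ be the convex piecewise linear function through the points $(1/d,(d+1)/2)$, $d\ge1$.

**Corollary 1.** If a policy pulls arm $n$ at long-run expected rate $x_n>0$, then the long-run average of $\mathbb E[Z_n(t)]$ is at least $z(x_n)$. Conversely, let $\mathbf x\in(0,1]^N$ and $\sum_nx_n\le m$. Then some policy on $m+16$ channels gives every arm a rate of at least $x_n$ and an average of at most $z(x_n)$.

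*Proof:* A gap of length $G$ contributes $G$ rounds over which $Z_n$ averages $z(1/G)$. The number of gaps exceeds the number of pulls by at most one, so Jensen's inequality gives the lower bound.

For the converse, place each $x_n$ in an interval $[1/(d+1),1/d]$. While two coordinates are interior to their intervals, move them by opposite random amounts of mean zero so that one reaches an endpoint. Round the last interior coordinate without bias. This gives random integers $D_n$ with
$$\mathbb E[1/D_n]=x_n,\qquad \mathbb E[(D_n+1)/2]=z(x_n),\qquad \sum_n1/D_n\le m+\tfrac12 .$$
Run Algorithm 1 with deadlines $D_n$, drawn afresh in epochs of lengths $1,2,3,\ldots$. The effect of the epoch boundaries vanishes in the long run. ∎

We now turn to unknown rewards under deadlines. A learner must change its schedule, and an abrupt change can miss a deadline. Running the old and the new schedule together would double the number of channels. Proposition 3 avoids this, because only the channels that contain a favored arm need to be rebuilt. Let $H_n(t)$ be the number of pulls of arm $n$ before round $t$, and let $\bar\mu_n(t)$ be its sample mean.

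> **Algorithm 2: Deadline-Safe Learning**
>
> Compute a base schedule by Proposition 3 and run it for $d_{\max}$ rounds. Then repeat the following epoch.
> 1. Set $w_n=\min\{1,\bar\mu_n+\sqrt{3\ln T/(2H_n)}\}$. Solve (2) greedily with $\mathbf w$ in place of $\boldsymbol\mu$, obtaining $\mathbf x$. Let $\mathcal U=\{n:x_n>\theta_n\}$.
> 2. Split the base channels that contain an arm of $\mathcal U$ into two batches whose sizes differ by at most one. For each batch in turn, apply Proposition 3 separately to its arms in $\mathcal U$ and to its other arms. Run the old and new channels together for $d_{\max}$ rounds, then close the old ones.
> 3. Suspend the channels of $\mathcal U$ and pull every arm of $\mathcal U$ in every round. Continue while every $H_n$ is less than twice its value in Step 1.
> 4. Resume the channels of $\mathcal U$, and undo Step 2 in reverse order with the same overlaps.

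**Proposition 4 [Cumulative Regret].** Suppose that all $c_n=1$, $\rho\le m$ and $T\ge2$. Algorithm 2 uses at most $m'\triangleq m+5C_0+2$ channels and satisfies (1) on every sample path. Its regret obeys
$$\mathrm{Reg}(T)\le4\sqrt{3Nm'T\ln T}+O(mNd_{\max}\log T).$$

*Proof:* The capacity that Step 3 spends on $\mathcal U$ is free during Step 2, and it suffices to duplicate one batch. The regret analysis is the usual one for UCB. Appendix D gives the details. ∎

**Remark 2.** Some extra capacity is necessary here, since the deadlines $(2,3,6)$ have $\rho=1$ and cannot be met on one channel.

The model of [1] allows arbitrary families of activation sets. Our last result shows that no constant overhead is possible in that generality.

**Proposition 5 [Nested Constraints].** For every integer $b\ge1$ there are at most $(b+1)^{O(1)}$ arms with deadlines, partitioned into groups, with the following property. Every schedule that satisfies (1) has a round in which it pulls more than $\rho+b$ arms in total, or more than $\rho(\mathcal G)+b$ arms of some group $\mathcal G$.

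*Proof:* The total constraint forces some group to be exactly periodic over a long stretch. Distinct prime periods then behave like independent random variables, and their pulls pile up. Appendix E gives the details. ∎

Table I compares the bounds.

**Table I: Number of channels**

| Setting | Earlier bound | This paper |
|---|---|---|
| Requirements $(c_n,d_n)$ | $\lceil\sum_n(c_n+1)/d_n\rceil$ [16], [17] | $\lceil\rho\rceil+15$ |
| Deadlines | $\rho+O(\log\rho)$ [2] | $\rho+O(1)$, with zero jitter |
| Deadlines, in polynomial time | $m^*+O(\log m^*)$ [2] | $m^*+1$ |

## V. Motivating Applications

### A. Scene and Video Delivery

A viewer who needs $c_n$ of every $d_n$ consecutive frames imposes requirement (1). By Proposition 1, an access point with $m$ channels can admit any set of viewers whose densities sum to at most $m-15$.

In broadcast video on demand [2], segment $i$ of $n$ must be sent at least once in every $i$ slots. Our bounds give $\ln n+O(1)$ channels. Thus $m$ channels achieve a start-up delay of $O(e^{-m})$ times the length of the video.

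### B. Timely Information Delivery

Over reliable links, the deadline $d_n$ is a bound on the peak age of source $n$. Proposition 2 finds the number of channels needed for given peak ages to within one. Corollary 1 describes the achievable average ages to within $16$ channels. If the value of each source's updates is unknown, Algorithm 2 learns which sources deserve the spare capacity while keeping every peak-age bound.

## VI. Conclusion and Future Work

When any $m$ arms may be pulled together, exact regularity and short-term fairness cost only a constant number of channels beyond their rates. For deadlines, the optimal number of channels can be approximated to within one, and learning adds only another constant.

Three questions remain. We do not know whether $m^*\le\lceil\rho\rceil+1$ always holds. We have no practical algorithm with the guarantee of Proposition 2. Finally, our optimality statements concern the regularity of pulls. They bound the TSLR, but they do not determine the best TSLR of policies that retry after a zero reward.

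## Appendix A: Proof of Lemma 3

By Lemma 1, we may assume that the windows are distinct.

**One scale.** Consider the arms with windows in $[W,2W)$. There are at most $W$ of them. We construct a plan of period $P=W^2$ whose load exceeds their density by at most $\delta(W)$. Write $D=D(W)$, and set
$$\eta=\frac{\lceil\sqrt{6DW}\rceil}W\in\Big[\frac1W,\frac12\Big],\qquad g=\Big\lceil\frac{2D}\eta\Big\rceil,$$
$$a_n=\frac1P\Big\lceil\frac{P(c_n+\eta)}{d_n}\Big\rceil\le1,\qquad v_n=\min\{a_n,1-a_n\}.$$
The sum of the $a_n$ exceeds the density by at most $\eta+1/W$.

Call the $g$ arms with the largest $v_n$ *flexible*, or all arms if there are at most $g$. Call the others *rigid*. Let $v$ be the largest $v_n$ of a rigid arm, with $v=0$ if there is none.

*Rigid arms.* Define the staircase
$$\sigma(y)=\lfloor y\rfloor+\min\{1,\{y\}/\eta\}.$$
It is continuous and nondecreasing, and it satisfies
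$$\sigma(y+1)=\sigma(y)+1,\qquad \lceil\sigma(y)\rceil\le\lfloor y\rfloor+1\le\sigma(y+\eta). \tag{4}$$
Give a rigid arm the function $\Phi_n(t)=\sigma(a_nt+\phi_n)$. Properties 1 and 2 hold because $a_n\in[0,1]$ and $Pa_n$ is an integer. Property 3 follows from (4) and $a_nd_n\ge c_n+\eta$.

Choose the phases $\phi_n$ independently and uniformly from $\{0,1/P,\ldots,(P-1)/P\}$. The function $\psi(y)=\sigma(y)-y$ has period $1$, values in $[0,1]$, and slopes in $[-1,1/\eta-1]$. Let $\bar\psi$ be its average over the possible phases, and put
$$E(t)=\sum_{n\text{ rigid}}\big(\psi(a_nt+\phi_n)-\bar\psi\big).$$
Then $E$ has period $P$, and the load of the rigid arms is $\sum_{n\text{ rigid}}a_n+\Delta E(t)$.

For fixed $t$, both $E(t)$ and $\Delta E(t)$ are sums of at most $W$ independent terms of mean zero. Each term of $E(t)$ lies in an interval of length $1$. Each term of $\Delta E(t)$ has the form $\psi(y\pm v_n)-\psi(y)$ with a fixed sign, so it lies in an interval of length $v_n/\eta\le v/\eta$. By Hoeffding's inequality, each of the bounds
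$$|E(t)|\le D,\qquad |\Delta E(t)|\le vD/\eta \tag{5}$$
fails with probability at most $2e^{-2D^2/W}=1/(4P)$.

Hence (5) holds for all $t$ with probability at least $1/2$. Suitable phases can be found by repeated sampling, or deterministically by the method of conditional expectations applied to the exponential moments. Fix such phases, and note that $|\Delta E(t)|\le gv/2$.

*Flexible arms when $v<4/W$.* Give them linear plans. Since $\eta\ge1/W$, their slopes are at most $a_n+1/W$. Also $|\Delta E|\le2g/W$. So the total load is at most $\sum_na_n+3g/W$.

*Flexible arms when $v\ge4/W$.* Now there are exactly $g$ flexible arms, each with $a_n\in[v,1-v]$. Give them
$$\Phi_n(t)=b_nt-\frac{E(t)}g,\qquad b_n=\frac1P\Big\lceil\frac{P(c_n+2)}{d_n}\Big\rceil .$$
We have $0\le b_n-a_n\le(2-\eta)/W+1/W^2\le2/W\le v/2$. Thus $b_n\in[v,1-v/2]$, and property 1 follows from $|\Delta E|/g\le v/2$. Property 2 is clear. Moreover,
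$$\Phi_n(t+d_n)-\Phi_n(t)\ge c_n+2-2D/g\ge c_n+1,$$
so (3) holds. The terms $\Delta E$ cancel in the total load, which is at most $\sum_na_n+2g/W$.

In both cases the overhead is at most
$$\eta+\frac1W+\frac{3g}W\le\eta+\frac{6D}{\eta W}+\frac4W\le\delta(W).$$

**All scales.** For $W=2^i$ we have $\ln(8W^2)=(2i+3)\ln2$. Hence, for $i\ge16$,
$$\frac{\delta(2W)}{\delta(W)}\le\Big(\frac{37}{70}\Big)^{1/4}<0.8527,\qquad\text{so}\qquad\sum_{j\ge0}\delta(2^jW)<6.8\,\delta(W).$$
Let $W'$ be the least power of two that is at least $2NW$. Apply the construction above to each scale below $W'$. Give the arms with windows at least $W'$ linear plans of period $W'$. Their overhead is at most $2N/W'\le1/W\le0.2\,\delta(W)$. All periods divide $W'^2$, which completes the proof. Numerically, $\delta(2^{16})<0.572$. ∎

## Appendix B: Proof of Proposition 2

An *$L$-profile* of an arm is an $L$-periodic sequence $x:\mathbb Z\to[0,1]$ whose mean is the density of the arm. We first show that arms with long windows can follow any profiles closely.

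**Lemma 4.** For all integers $L\ge2$ and $M\ge1$ there is a constant $W(L,M)$ with the following property. Let $\mathcal B$ be a set of arms with $\rho(\mathcal B)\le M$, each with $\theta_n\le1/2$, with $d_n\ge W(L,M)$, and with a rational $L$-profile $x_n$. Then $\mathcal B$ has a plan with load at most $\sum_nx_n(t)+1/4$ in round $t$. For fixed $L$ and $M$, the plan has period $O(N)$ and is computed in polynomial time.

*Proof:* To *raise* a profile from mean $\theta<1$ to mean $\theta'\le1$, add $(\theta'-\theta)(1-x)/(1-\theta)$ to it. The result stays in $[0,1]$, and no value increases by more than $L(\theta'-\theta)$. Take $W(L,M)=k^2$, where $k\ge4$ is chosen below.

First, round each window down to a perfect square and raise the profiles accordingly. This tightens the requirements. Each density grows by a factor of at most $1+3/k$. So the total grows by at most $3M/k$ and stays below $2M$.

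Second, while two arms share a window and both have density at most $1/(2L)$, combine them by Lemma 1 and add their profiles. The sum has mean at most $1/L$, so its values are at most $1$. At the end, at most $4LM$ arms have density above $1/(2L)$, and there is at most one other arm for each square. Hence
$$\sum_n\frac1{d_n}\le\frac{4LM}{k^2}+\frac1{k-1}.$$

Third, let $P=kLN$ and raise each profile to the mean
$$\theta_n'=\min\Big\{1,\ \frac1P\Big\lceil P\Big(\theta_n+\frac{L+1}{d_n}\Big)\Big\rceil\Big\}.$$
Let $\Phi_n$ be its cumulative sum, with $\Phi_n(0)=0$. Properties 1 and 2 hold. If $\theta_n'=1$, then $\Phi_n(t)=t$ and property 3 is immediate. Otherwise,
$$\Phi_n(t+d_n)-\Phi_n(t)\ge\theta_n'(d_n-L)\ge c_n+1,$$
so (3) holds.

The three steps increase the load in any round by at most
$$L\Big[\frac{3M}k+(L+1)\Big(\frac{4LM}{k^2}+\frac1{k-1}\Big)+\frac1k\Big].$$
This is at most $1/4$ when $k$ is large enough. ∎

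Fix a power of two $W_1\ge2^{16}$ with $7\delta(W_1)\le1/4$. Put $M=W_1+1$ and $W_2=\max\{W_1,W(W_1!,M)\}$.

**Case 1: the arms with windows at least $W_2$ have total density at least $W_1$.**

Choose among them a set $\mathcal B$ with $W_1\le\rho(\mathcal B)\le M$.

Combine the arms with windows below $W_1$ by Lemma 1. Pull each resulting arm $(c,d)$ in the first $c$ of every $d$ rounds. The load of this part equals its density plus a sequence $\xi(t)$ that has period $W_1!$, mean zero, and $|\xi(t)|\le W_1$.

For $n\in\mathcal B$, the sequence
$$x_n(t)=\theta_n\big(1-\xi(t)/\rho(\mathcal B)\big)\in[0,2\theta_n]\subseteq[0,1]$$
is a profile. By Lemma 4, $\mathcal B$ has a plan with load at most $\rho(\mathcal B)-\xi(t)+1/4$. By Lemma 3, the remaining arms have a plan with overhead at most $1/4$. The total load is at most $\rho+1/2$. So Lemma 2 gives a schedule on $\lceil\rho\rceil+1\le m^*+1$ channels.

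**Case 2: the arms with windows at least $W_2$ have total density below $W_1$.**

*The catalogue.* Fix a bound $W$. A *template* consists of a finite multiset of requirements with windows below $W$, an integer $h$, and a periodic schedule that meets the requirements on $h$ channels. Let $k(t)$ be the number of idle channels in round $t$, and let $f(j)$ be the mean of $\min\{k(t),j\}$.

For $1\le i\le8M$, let $j_i$ be the least integer $j$ with $f(j)\ge i/8$, or $\infty$ if there is none. Write the multiplicity of the requirement $(c,d)$ as $q_{c,d}\,d+r_{c,d}$, with $0\le r_{c,d}<d$. The *signature* of the template is the vector
$$\Big(\mathbf q,\ \ h-\sum_{c,d}c\,q_{c,d},\ \ j_1,\ldots,j_{8M}\Big).$$
Its entries lie in $\{0,1,\ldots,\infty\}$, because $h$ is at least the total density.

Dickson's lemma says that, in any set of such vectors, finitely many are coordinatewise minimal and every vector is at least one of these. There are finitely many vectors $\mathbf r$. For each of them, keep one template for each minimal signature. This is the *catalogue* for $W$. Let $L(W)\ge2$ be a common period of its schedules.

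Define the constants
$$W_{s+1}=\max\{2W_s,\ W(L(W_s),M)\},\qquad 2\le s\le8M+1.$$
These constants and the corresponding catalogues do not depend on the input. They are built into the algorithm.

*Splitting the arms.* One of the $8M$ ranges $[W_s,W_{s+1})$ carries density at most $1/8$. Call an arm *small*, *medium* or *large* according to whether its window lies below, in, or above this range. The large arms have total density below $M$.

Take a periodic schedule for all arms on $m^*$ channels. Its restriction to the small arms is a template with $h=m^*$. Denote its data by $\mathbf q,\mathbf r,k,f,j_i$. The large arms are pulled on channels that this template leaves idle, and each is pulled at most once per round. Therefore
$$\rho(\mathcal A)\le f(|\mathcal A|)\qquad\text{for every set }\mathcal A\text{ of large arms}.$$

The catalogue for $W_s$ has a template with the same $\mathbf r$ whose signature is coordinatewise no larger. Mark its data with primes. A block of $d$ arms with requirement $(c,d)$ fills $c$ channels exactly, using the $d$ cyclic shifts of one pattern. Add $q_{c,d}-q_{c,d}'$ such blocks of each type. This schedules all small arms on
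$$h''=h'-\sum c\,q_{c,d}'+\sum c\,q_{c,d}\le m^*$$
channels, of which $k'(t)$ are idle in round $t$. Since $j_i'\le j_i$ for every $i$, taking $i=\lfloor8\rho(\mathcal A)\rfloor$ gives
$$\rho(\mathcal A)\le f'(|\mathcal A|)+\tfrac18 , \tag{6}$$
which is trivial when $i=0$.

*Fitting the large arms.* We claim that the large arms have $L(W_s)$-profiles with
$$\sum_nx_n(t)\le k'(t)+\tfrac14\qquad\text{for all }t. \tag{7}$$
By the max-flow min-cut theorem, it suffices to check that, for every set $\mathcal A$ of $j$ large arms, the mean of $\min\{k'(t)+1/4,\,j\}$ is at least $\rho(\mathcal A)$.

If $k'(t)\ge j$ in at least half of the rounds, this mean is at least $j/2\ge\rho(\mathcal A)$. Otherwise $k'(t)\le j-1$ in more than half of the rounds. The mean is then at least $f'(j)+1/8$, and (6) proves the claim.

*The algorithm.* Try every catalogue template with the right $\mathbf r$ and with $\mathbf q'\le\mathbf q$. Test (7) by a flow computation, and keep a successful template with the least $h''$. By the above, $h''\le m^*$.

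Use Lemma 4 for the large arms, and Lemma 3 with $W=W_1$ for the medium arms. The total load is at most
$$\big(h''-k'(t)\big)+\big(k'(t)+\tfrac14+\tfrac14\big)+\big(\tfrac18+\tfrac14\big)<h''+1 .$$
Lemma 2 gives a schedule on $h''+1\le m^*+1$ channels. In both cases the plans have a common period that is polynomial in $N$, so the running time is polynomial. ∎

## Appendix C: Proof of Proposition 3

A *lane of period $u$* is a residue class modulo $u$ of the rounds of one channel. Its capacity is $1/u$. We use two packing facts.

**(F1)** Arms whose periods form a divisibility chain can be packed exactly periodically so that every channel but the last is full. Insert them in increasing order of period. The free rounds of the current channel always form a union of residue classes modulo the next period. The same argument applies with lanes in place of channels.

**(F2)** Let $K\ge3$ be an integer. Arms with windows at least $uK^3$ and total density at most $(1-2/K)/u$ fit exactly periodically in one lane of period $u$.

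To prove (F2), round each window down to a number $uK^2j2^i$ with $K\le j<2K$ and $i\ge0$. This raises the density by a factor of at most $1+1/K$. Split the lane into $K^2$ lanes of period $uK^2$, and pack each of the $K$ values of $j$ by (F1). The number of lanes used is at most $K^2(1+1/K)(1-2/K)+K\le K^2$.

**Choosing the filler.** Let $K\ge6$ be the largest integer such that the arms with windows at least $K^4$ have density at least $K$.

If there is no such $K$, the arms with windows at least $6^4$ have density below $6$. Round their windows down to powers of two and pack them in $12$ channels by (F1). Pack each smaller window separately, wasting less than one channel for each. The overhead is bounded, and we are done.

Otherwise, put $W=(K+1)^4$, and note that $W\le K^5\le N$. The arms with windows at least $W$ have density below $K+1$. Add arms with windows at least $K^4$ to them, if necessary, until the density lies in $[K,K+1)$. Call this set the *filler*. Every other arm has window below $W$.

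**Bundling the other arms.** Let $u(w)$ be the largest divisor of $w$ that is at most $K$. Process the windows $w=W-1,\ldots,K+1$ in decreasing order.

Group the non-filler arms with current window $w$ into bundles of size $w/u(w)$. Round robin serves a bundle in one lane of period $u(w)$, so we replace it by one arm with window $u(w)$. This preserves the density. Lower the windows of the fewer than $w/u(w)$ leftover arms to $w-1$. In total, the density increases by at most
$$\Gamma\triangleq\sum_{w=K+1}^{W-1}\frac1{(w-1)u(w)}\le2\sum_{w\le W}\frac1{w\,u(w)} .$$

Write $w=sr$, where $s$ has only prime factors at most $K$ and $r$ has only prime factors above $K$.

If $s\le K$, then $u(w)=s$. These terms contribute to the last sum at most
$$\sum_{s\ge1}\frac1{s^2}\prod_{K<p\le W}\Big(1-\frac1p\Big)^{-1}=O\Big(\frac{\log W}{\log K}\Big)=O(1).$$
Here we used Mertens' theorem, which gives $\prod_{p\le y}(1-1/p)^{-1}=\Theta(\log y)$ for the product over primes.

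If $s>K$, multiply the prime factors of $s$ together one at a time until the product first exceeds $K$. This gives divisors $a\le K$ and $p\le K$ with $ap>K$, so $u(w)>\sqrt K$. These terms contribute at most $(1+\ln W)/\sqrt K=O(1)$. Hence $\Gamma=O(1)$.

**Packing.** All non-filler arms now have windows at most $K$. Pack each window separately. This leaves free lanes with periods at most $K$ and total capacity below $K$.

Place the filler greedily by (F2), first in these lanes and then in new channels. Every filler arm has density at most $K^{-4}$. So each lane or channel is filled to at least a fraction $1-3/K$ of its capacity, unless the filler runs out.

The filler has density at least $K$, so it does not run out in the free lanes. They therefore waste at most $3$. The new channels other than the last are at least half full, so there are at most $2(K+1)$ of them. The new channels thus waste at most $1+6(K+1)/K\le8$.

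The schedule uses at most $\rho+\Gamma+11$ channels. Each arm is described by a channel, a period and an offset, all of which are computed in polynomial time. ∎

## Appendix D: Proof of Proposition 4

**Deadlines.** Each arm follows a succession of periodic patterns, each with period at most $d_n$. Pulling an arm in every round includes all the pulls of its suspended pattern. Consecutive patterns overlap for $d_{\max}$ rounds. So every window of length $d_n$ lies within the lifetime of one pattern, and (1) holds.

**Capacity.** The greedy solution $\mathbf x$ has at most one coordinate strictly between $\theta_n$ and $1$. Since also $\theta_n\le1/2$,
$$\rho+|\mathcal U|-\rho(\mathcal U)\le m+1,\qquad |\mathcal U|\le2(m+1-\rho). \tag{8}$$
Each arm lies on a single base channel, so at most $|\mathcal U|$ channels are rebuilt. By (8), a batch has $b\le m+2-\rho$ channels. Its arms have density at most $b$, so their replacement uses at most $b+2C_0$ channels.

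The base schedule uses at most $\rho+C_0$ channels, and replacing the first batch adds at most $2C_0$. So during Steps 2 and 4 the number of channels is at most
$$(\rho+C_0)+2C_0+(m+2-\rho)+2C_0=m'.$$
After Step 2 there are at most $\rho+5C_0$ channels, and at least $\rho(\mathcal U)$ of them serve only $\mathcal U$. By (8), Step 3 uses at most $\rho+5C_0-\rho(\mathcal U)+|\mathcal U|\le m'$ channels.

**Regret.** Every completed epoch doubles some $H_n$, so there are at most $N\log_2T+1$ epochs. Hence $O(Nd_{\max}\log T)$ rounds lie outside Step 3, and each contributes at most $m$ to the regret.

By Hoeffding's inequality and a union bound, with probability at least $1-2N/T^2$ we have
$$|\bar\mu_n-\mu_n|\le\sqrt{3\ln T/(2H_n)}$$
for all arms and all sample sizes up to $T$. The complementary event contributes at most $2Nm/T$.

On the good event, $w_n\ge\mu_n$ for all $n$. If Step 3 lasts $\ell$ rounds, it pulls arm $n$ some number $k_n\ge x_n\ell-1$ of times. Therefore
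$$\ell R^*\le\ell\sum_nw_nx_n\le N+\sum_nw_nk_n .$$
So this step contributes at most $N+\sum_n(w_n-\mu_n)k_n$.

At any pull in Step 3, the current count $H_n(t)$ is less than twice the count used for $w_n$. Thus $w_n-\mu_n\le2\sqrt{3\ln T/H_n(t)}$. Summing over all pulls and applying the Cauchy–Schwarz inequality gives at most
$$\sum_n4\sqrt{3H_n(T)\ln T}\le4\sqrt{3Nm'T\ln T}.$$
Adding the contributions proves the bound. ∎

## Appendix E: Proof of Proposition 5

Take the first $9(b+1)^2$ odd primes, and let $W=(b+1)^{O(1)}$ be the largest. Each group has $(p-1)/2$ arms with deadline $p$, for each of these primes $p$. Their density is $\vartheta_p=(p-1)/(2p)\in[1/3,1/2)$. There are $G=WbT_0+1$ groups, where $T_0=(b+1)^{O(1)}$ is chosen below.

Suppose that some schedule satisfies (1) and all the capacity bounds. We may assume that it is periodic. Some group $\mathcal G$ then has mean load at most $\rho(\mathcal G)+b/G$. The nonnegative integer
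$$e(t)=\sum_{n\in\mathcal G}\Big(\sum_{s=t}^{t+d_n-1}S_n(s)-1\Big)$$
has mean at most $Wb/G<1/T_0$. So it vanishes on an interval $I$ of $T_0$ rounds. On $I$, each arm of $\mathcal G$ is pulled exactly once every $d_n$ rounds. Extend these patterns periodically to all $t$.

Let $Y_p(t)$ be the number of pulls of arms with deadline $p$ in the extended pattern, minus $\vartheta_p$. Let $Y=\sum_pY_p$, and take $t$ uniform modulo the product of the primes. By the Chinese remainder theorem, the $Y_p$ are independent.

Each $Y_p$ has mean zero and is at least $-1/2$. Its variance is at least $\vartheta_p(1-\vartheta_p)\ge2/9$, because $Y_p+\vartheta_p$ is an integer. Hence
$$V\triangleq\mathbb E[Y^2]\ge2(b+1)^2,\qquad \mathbb E[Y^3]=\sum_p\mathbb E[Y_p^3]\ge-V/2 .$$
For $Q=(b-Y)(Y+b+1)^2$, this gives
$$\mathbb E[Q]=-\mathbb E[Y^3]-(b+2)V+b(b+1)^2\le-1 .$$

Expand $Q$ as a polynomial in the $Y_p$. There are $(b+1)^{O(1)}$ terms, each bounded by $(b+1)^{O(1)}$ and each with period at most $W^3$. So the average of $Q$ over $I$ differs from $\mathbb E[Q]$ by at most $(b+1)^{O(1)}/T_0$. Choose $T_0$ so that this is less than $1$.

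Then $Q(t)<0$ for some $t\in I$, which means $Y(t)>b$. In that round more than $\rho(\mathcal G)+b$ arms of $\mathcal G$ are pulled, a contradiction. ∎
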